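\documentclass[11pt, notitlepage]{article}
\usepackage[letterpaper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defin}{Definition}[section]
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\optabs}{\operatorname{opt}^{\mathrm{abs}}}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\LININT}{\textnormal{LININT}}

\title{The Price of Absolute Error Feedback\\ for Online Learning of Smooth Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online learning of real functions when the learner is told the absolute value of each prediction error, but not its sign. Xie (2025) proposed this model after proving that, for smooth functions, a bounded number of lies cannot turn a finite worst-case error into an infinite one. We show that withholding signs can do so, and we determine the worst-case cost. For every $p\ge1$, the largest factor by which absolute error feedback can multiply the optimal sum of $p^{\text{th}}$ powers of errors over $m$ trials is $\Theta(\log m)$. We construct a family of $1$-Lipschitz functions on $[0,1]$ whose optimal sum of absolute errors is finite with standard feedback and infinite with absolute error feedback. For linear functions on the unit ball of a Hilbert space, the optimal squared error rises from $1$ to $\Omega(\log m/\log\log m)$.

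In contrast, we prove that linear interpolation can be simulated without signs at the cost of a constant factor. Hence the class $\F_q$ of all absolutely continuous $f:[0,1]\to\mathbb R$ with $\|f'\|_q\le1$ has finite error in the new model if and only if $p,q>1$.

\emph{Keywords:} online learning, smooth functions, bandit feedback, lower bounds, worst-case error
\end{abstract}

\section{Introduction}

Suppose that a power supplier forecasts each day's demand and is later billed for the size of its miss. The bill does not say whether the forecast was high or low, so it leaves two possible values for the true demand. Only one bit has been withheld, and a deliberately low forecast would have recovered it. However, such a forecast has its own cost, and the missing bits accumulate. We ask how much accuracy they cost in the worst case.

Worst-case online learning of smooth functions was introduced by Kimber and Long \cite{kl} and developed in \cite{long,gz,xie,gsw}. Xie \cite{xie} completed the list of exponents for which the error is finite, and proved that the list is unchanged if the adversary may lie a bounded number of times. The same paper observes that right-or-wrong feedback is useless for these functions, and ends by suggesting feedback on the absolute value of the error. This is the natural form of bandit feedback for real labels, since the learner sees its loss and nothing else.

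For classifiers with $k$ labels, the worst-case price of bandit feedback is a factor of order $k\log k$, independent of the number of trials \cite{al,long2,geneson}. For real labels, the complementary model in which only the sign is revealed is known as contextual search \cite{lps}. Linear regression from loss values alone was studied in \cite{vsb}, with arbitrary labels and with regret growing as a power of the number of trials. We know of no earlier bounds on the price of absolute error feedback in the setting of \cite{kl,xie}, where the labels come from a function in the class.

\subsection{Definitions}

Let $\F$ be a family of functions $f:S\to\mathbb R$. In trial $0$, the learner is shown an input $x_0$ and the value $f(x_0)$ free of charge. In each trial $t=1,\dots,m$, it receives $x_t$, predicts $\hat y_t$, and incurs the raw error $e_t=|\hat y_t-f(x_t)|$. In the \emph{standard model} it is then told $f(x_t)$. With \emph{absolute error feedback} it is told only $e_t$, so it knows that $f(x_t)$ is one of the two \emph{candidates} $\hat y_t\pm e_t$. Learners are deterministic unless we say otherwise.

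For $p\ge1$ and $\sigma=(x_0,\dots,x_m)$, the \emph{$p$-error} of a learner $A$ is
\[\mathscr L_p(A,f,\sigma)=\sum_{t=1}^m e_t^p.\]
Let $\mathscr L_p(A,\F)$ be its supremum over $f\in\F$ and all finite $\sigma$. The infimum of $\mathscr L_p(A,\F)$ over standard learners is $\opt_p(\F)$, and the infimum over learners with absolute error feedback is $\optabs_p(\F)$. When the number of trials is fixed, we write $\opt_p(\F,m)$ and $\optabs_p(\F,m)$. A standard learner can compute $e_t$, so $\opt_p\le\optabs_p$.

For $1\le q\le\infty$, let $\F_q$ be the class of absolutely continuous $f:[0,1]\to\mathbb R$ with $\|f'\|_q\le1$. The standard learner LININT \cite{kl} interpolates linearly between the nearest known points on either side of $x_t$, and copies the nearest known value if one side is empty.

\subsection{General Families of Functions}

Our first result is that the worst-case ratio of $\optabs_p(\F,m)$ to $\opt_p(\F,m)$ is $\Theta(\log m)$ for every fixed $p$.

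\begin{thm}\label{price}
Let $p\ge1$.
\begin{enumerate}
\item[(a)] There is a family $\G$ such that $\opt_p(\G)\le83\cdot6^p$, while $\optabs_p(\G,m)\ge\frac12\log_2m-2$ for all $m\ge1$.
\item[(b)] Every family $\F$ satisfies $\optabs_p(\F,m)\le3\cdot16^p(1+\ln m)\opt_p(\F,m)$. Moreover, if $\opt_p(\F)$ is finite, then $\optabs_{p'}(\F)$ is finite for all $p'>p$.
\end{enumerate}
\end{thm}

\subsection{Smooth Functions and Their Special Families}

In the standard model, $\opt_p(\F_q)$ is infinite if $p=1$ or $q=1$ \cite{kl}. For $\delta,\epsilon\in(0,1)$, Geneson and Zhou \cite{gz} proved that $\opt_{1+\delta}(\F_q)=\Theta(\delta^{-1/2})$ when $q\ge2$ and that $\opt_2(\F_{1+\epsilon})=\Theta(\epsilon^{-1})$. Xie \cite{xie} proved that $\opt_{1+\delta}(\F_{1+\epsilon})=O(\min(\delta,\epsilon)^{-1})$. All of these bounds survive the loss of signs.

\begin{thm}\label{smooth}
For $p,q\ge1$, the value $\optabs_p(\F_q)$ is finite if and only if $p,q>1$. For $\delta,\epsilon\in(0,1)$ and $q\ge2$,
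\[\optabs_{1+\delta}(\F_{1+\epsilon})=O(\min(\delta,\epsilon)^{-1}),\quad \optabs_{1+\delta}(\F_q)=\Theta(\delta^{-1/2}),\quad \optabs_2(\F_{1+\epsilon})=\Theta(\epsilon^{-1}).\]
\end{thm}

This resembles Xie's theorem on lies. That theorem is proved by restarting a standard learner, and the argument needs only that the standard error is finite and that each function varies by at most $1$. It therefore applies to every subfamily of $\F_q$. The next example shows that absolute error feedback admits no such extension.

\begin{thm}\label{subfamily}
There is a family $\mathcal A\subseteq\F_\infty$ with $\opt_1(\mathcal A)\le500$ and $\optabs_1(\mathcal A)=\infty$.
\end{thm}

This family lies in every $\F_q$. By Theorem \ref{smooth}, no subfamily of $\F_\infty$ gives such an example for any $p>1$.

\subsection{Linear Functions}

The families above are built for the purpose, but a classical family comes within a factor of $O(\log\log m)$ of the worst case. Let $\mathcal H$ consist of the functions $x\mapsto\langle w,x\rangle$ on the unit ball of $\ell_2$, where $\|w\|\le1$. It is well known that $\opt_2(\mathcal H)=1$; see \cite{fm,clw}.

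\begin{thm}\label{linear}
We have $\optabs_2(\mathcal H,m)\ge\left(\frac14-o(1)\right)\frac{\ln m}{\ln\ln m}$. Furthermore, every randomized learner with absolute error feedback has expected $2$-error $\Omega(\log\log m)$ for some target in $\mathcal H$ and some input sequence, both fixed in advance.
\end{thm}

\subsection{Order of Results}

Section \ref{upper} proves the upper bounds, Theorems \ref{price}(b) and \ref{smooth}. Section \ref{lower} proves Theorem \ref{price}(a), and Section \ref{lip} turns that construction into the Lipschitz family of Theorem \ref{subfamily}. Section \ref{lin} proves Theorem \ref{linear}. Section \ref{disc} lists open problems.

\section{Upper Bounds with Absolute Error Feedback}\label{upper}

We run weighted copies of a standard learner, which split when they have to guess a label, as in Auer and Long \cite{al}. We keep a separate pool of copies for each scale $\tau>0$. Potentials at several scales were used for sign feedback in \cite{lps}. The new step is to find one prediction that serves all scales, whatever error is reported.

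Say that $a$ \emph{misses} a set at scale $\tau$ if its distance from the set exceeds $\tau$.

\begin{lem}\label{choose}
Let $p\ge1$ and $\zeta>0$. For $\tau>0$, let $\mu_\tau$ be a probability distribution on a fixed finite subset of $\mathbb R$, depending measurably on $\tau$. Define
\[Q(y,e)=\int_0^\infty\mu_\tau\bigl\{a: a\text{ misses }\{y-e,y+e\}\text{ at scale }\tau\bigr\}\,p\tau^{p-1}\,d\tau.\]
Then there is $y\in\mathbb R$ such that $e^p\le16^pQ(y,e)+\zeta$ for all $e\ge0$.
\end{lem}

\begin{proof}
Suppose not. Then for each $y$ there is $e(y)>\zeta^{1/p}$ with $Q(y,e(y))<(e(y)/16)^p$. Write $P(y)=\{y-e(y),y+e(y)\}$.

We claim that for any $y_1,\dots,y_k$, some point lies within $\rho=\frac1{16}\sum_ie(y_i)$ of every $P(y_i)$. Otherwise, at each scale $\tau<\rho$, every point misses some $P(y_i)$. This gives $\sum_iQ(y_i,e(y_i))\ge\rho^p\ge\sum_i(e(y_i)/16)^p$, which is false.

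Choose $y_0$ with $e_0=e(y_0)<\frac87\inf_ye(y)$, and put $y_\pm=y_0\pm e_0$ and $e_\pm=e(y_\pm)$. The distance between $P(y_0)$ and $P(y_+)$ is at least $e_+-2e_0$. By the claim it is at most $(e_0+e_+)/8$. Hence $e_+\le3e_0$, and likewise $e_-\le3e_0$.

Applying the claim to all three pairs gives a point $a$ within $7e_0/16$ of each. Since $P(y_0)=\{y_-,y_+\}$, we may assume by symmetry that $|a-y_+|\le7e_0/16$. The point $a$ is also within $7e_0/16$ of one of $y_+\pm e_+$. Thus $e_+\le7e_0/8<\inf_ye(y)$, a contradiction.
\end{proof}

A \emph{pool learner} with parameter $\zeta$ works as follows. At each scale $\tau$ it starts with one expert of weight $1$. In trial $t$ every expert makes a prediction, and $\mu_\tau$ is the distribution of the predictions at scale $\tau$ under the normalized weights. The learner takes $\hat y_t$ from Lemma \ref{choose}, with $2^{-t}\zeta$ in place of $\zeta$. Once $e_t$ is revealed, each expert is replaced by one or two successors. They share half of its weight if its prediction missed $\{\hat y_t\pm e_t\}$ at scale $\tau$, and all of its weight otherwise.

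In both applications below, only finitely many different experts can occur by a given trial, and the pool depends on $\tau$ through finitely many comparisons. So Lemma \ref{choose} applies.

\begin{lem}\label{pool}
Suppose that after $m$ trials, the pool at each scale $\tau$ contains an expert of weight at least $\exp(-c(\tau))$, where $c$ is measurable. Then
\[\sum_{t=1}^me_t^p\le2\cdot16^p\int_0^\infty c(\tau)\,p\tau^{p-1}\,d\tau+\zeta.\]
\end{lem}

\begin{proof}
Let $\kappa_t(\tau)$ be the fraction of the weight at scale $\tau$ that misses in trial $t$. The final total weight is $\prod_t(1-\kappa_t(\tau)/2)$, so $\sum_t\kappa_t(\tau)\le2c(\tau)$. Now sum the inequalities $e_t^p\le16^p\int_0^\infty\kappa_t(\tau)p\tau^{p-1}d\tau+2^{-t}\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{price}(b)]
Let $A$ be a standard learner with $p$-error at most $M$ over $m$ trials. Extend it arbitrarily to histories that are inconsistent with $\F$. An expert is a history beginning with $(x_0,f(x_0))$, and it predicts as $A$ would after that history. An expert that does not miss is unchanged. One that misses has two successors of equal weight, which append $(x_t,\hat y_t+e_t)$ and $(x_t,\hat y_t-e_t)$.

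At scale $\tau$, follow the line of experts that always appends the true label. If it misses $N(\tau)$ times, its weight is $4^{-N(\tau)}$. Its history is a valid run of $A$ with $N(\tau)$ errors larger than $\tau$. Thus $N(\tau)\ge k$ implies $\tau^p\le M/k$, and
\[\int_0^\infty N(\tau)\,p\tau^{p-1}\,d\tau\le\sum_{k=1}^m\frac Mk\le M(1+\ln m).\]
Since $2\ln4<3$ and $\zeta$ is arbitrary, Lemma \ref{pool} gives the first assertion. For the second, take $A$ with $\mathscr L_p(A,\F)\le M$ and run the pool learner with exponent $p'$. The corresponding integral is at most $\sum_{k\ge1}(M/k)^{p'/p}<\infty$.
\end{proof}

The logarithm disappears if the standard learner is stable under changes to the labels.

\begin{defin}
A standard learner is \emph{nonexpansive} if it is defined for all real labels, and changing each past label by at most $\rho$ changes its prediction by at most $\rho$, for every $\rho\ge0$.
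\end{defin}

\begin{thm}\label{simulate}
For $p\ge1$ there is a constant $C_p$, depending continuously on $p$, with the following property. For every nonexpansive learner $A$ and every $\zeta>0$, some learner $B$ with absolute error feedback satisfies
\[\mathscr L_p(B,f,\sigma)\le C_p\,\mathscr L_p(A,f,\sigma)+2\zeta\]
for all functions $f$ and all input sequences $\sigma$.
\end{thm}

\begin{proof}
Let $\alpha=32^{-p}/16$. An expert is now a sequence of labels $z_0=f(x_0),z_1,z_2,\dots$, one for each past trial, and it predicts by running $A$ on these labels. At scale $\tau$, if $e_t\le\tau/2$, its only successor appends $\hat y_t$. Otherwise it has one successor for each candidate. The candidate nearer to the expert's prediction receives the fraction $1-\alpha$ of the weight to be shared, and the other receives $\alpha$. Ties go to the larger candidate. Let $B$ be the resulting pool learner.

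Let $r_t$ be the raw error of $A$ when it is run on the true labels. Follow the line of experts that takes the true candidate at every split. All its labels are within $\tau/2$ of the truth, so its prediction in trial $t$ is within $\tau/2+r_t$ of $f(x_t)$. Hence it misses only if $\tau<2r_t$. It splits only if $\tau<2e_t$. The candidates are $2e_t$ apart, so it receives the fraction $\alpha$ only if also $\tau/2+r_t\ge e_t$. We may therefore take
\[c(\tau)=\sum_t\Bigl(\mathbf 1[\tau<2r_t]+2\alpha\,\mathbf 1[\tau<2e_t]+\ln(1/\alpha)\,\mathbf 1[2(e_t-r_t)\le\tau<2e_t]\Bigr).\]
Put $K=2p\,32^p\ln(1/\alpha)$. Since $e^p-\max(e-r,0)^p\le pre^{p-1}$, Lemma \ref{pool} gives
\[\sum_te_t^p\le2\cdot32^p\sum_tr_t^p+\frac14\sum_te_t^p+K\sum_tr_te_t^{p-1}+\zeta.\]
Considering the cases $e\ge4Kr$ and $e<4Kr$ shows that $Kre^{p-1}\le e^p/4+(4K)^pr^p$. The theorem follows with $C_p=4\cdot32^p+2(4K)^p$.
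\end{proof}

\begin{proof}[Proof of Theorem \ref{smooth}]
Let LININT use the first label of any repeated input. Its prediction is a convex combination of past labels whose coefficients depend only on the inputs, so it is nonexpansive. Thus $\optabs_p(\F_q)\le C_p\,\mathscr L_p(\LININT,\F_q)$.

It is known that $\mathscr L_{1+\epsilon}(\LININT,\F_{1+\epsilon})\le6/\epsilon$ \cite{xie} and that $\mathscr L_{1+\delta}(\LININT,\F_2)=O(\delta^{-1/2})$ \cite{gz}. Also, $\mathscr L_p(\LININT,\F_q)$ is nonincreasing in $p$ and $q$, because the raw errors are at most $1$ and the classes are nested. This gives all the upper bounds. The lower bounds follow from $\opt_p\le\optabs_p$ and the results of \cite{kl,gz} quoted in the introduction.
\end{proof}

\section{A Logarithmic Lower Bound}\label{lower}

We construct a family with $L$ levels, each worth one unit of error. The signs of the values on a level encode the levels below it. A standard learner that pays much on one level sees enough signs to decode the levels far below. With absolute error feedback, the adversary can hide every sign.

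Fix $p\ge1$ and an integer $L\ge1$. The \emph{levels} are $j=L+1,\dots,2L$. Level $j$ has $2^j$ \emph{slots} and amplitude $\gamma_j=2^{-j/p}$. A \emph{plan} gives each slot a state, which is either \emph{off} or an \emph{offset} $v\in[-1,1)$.

The \emph{$d$-description} of a state is a string of $d+1$ bits. It is all zeros for the state off. For an offset $v$, it is a $1$ followed by the first $d$ binary digits of $(v+1)/2$. It then specifies a half-open interval containing $v$, whose midpoint is within $2^{-d}$ of $v$.

Given a plan, let $c_j$ be the vector over $\mathbb F_2$ that lists, for $l=L+1,\dots,j-1$ in this order, the $(j-l)$-descriptions of all slots on level $l$. For $i<j$, the levels up to $i$ occupy the first
\begin{equation}\label{dim}
D(j,i)=\sum_{l=L+1}^i(j-l+1)2^l\le(j-i+2)2^{i+1}
\end{equation}
coordinates of $c_j$. Note that $c_j$ determines $c_i$.

The next lemma is a standard fact about list decoding of random linear codes from erasures; compare \cite{gur}.

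\begin{lem}\label{code}
For each level $j$, there is a matrix $M_j$ over $\mathbb F_2$ with $2^j$ rows and $D(j,j-1)$ columns with the following property. For each level $i<j$, any $2D(j,i)$ rows, restricted to the first $D(j,i)$ columns, have a kernel of dimension less than $5L$.
\end{lem}

\begin{proof}
Choose $M_j$ uniformly at random, and fix $i$ and $D=D(j,i)$. There are at most $2^{4LD}$ sets of $2D$ rows, and at most $2^{5LD}$ lists of $5L$ independent vectors in $\mathbb F_2^D$. Given rows annihilate a given list with probability $2^{-10LD}$. The property therefore fails for $i$ with probability at most $2^{-L}$. There are fewer than $L$ values of $i$, and $L2^{-L}<1$.
\end{proof}

The \emph{sign} of slot $s$ on level $j$ is $h=(-1)^{(M_jc_j)_s}$. An input is a triple $(j,s,\omega)$, where $\omega$ is a list of $L$-descriptions, one for each slot on the levels above $j$. Call $\omega$ \emph{correct} if it agrees with the plan. The plan defines the function
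\[g(j,s,\omega)=\begin{cases}\gamma_j(v+2h)&\text{if $\omega$ is correct and the slot has offset $v$ and sign $h$,}\\0&\text{otherwise.}\end{cases}\]
In the first case the value is nonzero, has sign $h$, and has absolute value at most $3\gamma_j$. We add one input on which every function vanishes, for use in trial $0$. Let $X_L$ be this finite set of inputs, and let $\G_L$ be the family of functions obtained from all plans.

\begin{lem}\label{hard}
With absolute error feedback, an adversary can force $p$-error at least $L$ on $\G_L$ in fewer than $2^{2L+1}$ trials.
\end{lem}

\begin{proof}
The adversary builds a plan from level $2L$ downward, querying each slot once with the correct $\omega$. Suppose the learner predicts $\hat y$ on level $j$. If $|\hat y|\ge\gamma_j$, the adversary turns the slot off and reports $|\hat y|$. Otherwise it chooses the offset $v=\hat y/\gamma_j$ and reports $2\gamma_j$. The true value is then $\hat y+2h\gamma_j$, so the report is right whichever sign the completed plan produces. Each level contributes at least $2^j\gamma_j^p=1$.
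\end{proof}

We now turn to the standard model. Repeated inputs can be answered from memory, so assume that the inputs are distinct. Call a trial \emph{live} if its true value is nonzero. Each slot has at most one live trial, and that trial reveals its sign.

Let $T_i$ be the first live trial on level $i$. Its input displays the $L$-descriptions of all levels above $i$. After $T_i$, the learner therefore knows the correct $\omega$ for every level $j\ge i$. For $j>i$, it also knows all but the first $D(j,i)$ coordinates of $c_j$. We call a vector \emph{feasible} for $c_j$ if it agrees with these coordinates and produces the signs seen so far on level $j$.

Consider three kinds of rules, each of which predicts on a single level.
\begin{enumerate}
\item The \emph{zero rule} predicts $0$.
\item For $i<j$, a \emph{waiting rule} for level $j$ predicts $0$ until $T_i$. Afterwards it can recognize the live inputs on level $j$, and it predicts $0$ on the others. On a live input it uses the midpoint offset from the $L$-description, and the sign produced by the lexicographically first feasible vector.
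\item For $i<j$ and $1\le\lambda\le2^{5L}$, a \emph{decoding rule} for level $i$ predicts $0$ through trial $T_i$. It then assumes that $c_j$ is the $\lambda^{\text{th}}$ feasible vector in lexicographic order. This gives the signs and the $(j-i)$-descriptions on level $i$, and the rule predicts accordingly, using midpoint offsets. If there is no such vector, it predicts $0$.
\end{enumerate}
Fix a target and an input sequence. Let $E_j$ be the least $p$-error on level $j$ of any rule for that level. The zero rule shows that $E_j\le3^p$. The key fact is that two distant levels cannot both be expensive.

\begin{lem}\label{pairs}
If $i<j$ are levels and $k=j-i$, then $\min(E_i,E_j)\le6^p(6k+13)2^{-k}$.
\end{lem}

\begin{proof}
If level $i$ has no live trial, then $E_i=0$. Otherwise, put $D=D(j,i)$.

Suppose that fewer than $2D$ live trials on level $j$ precede $T_i$, and use the waiting rule. After $T_i$, the feasible vectors form an affine space of dimension at most $D$, and each wrong sign lowers the dimension. Thus at most $3D$ live trials on level $j$ either precede $T_i$ or receive a wrong sign. Each of these has raw error at most $6\gamma_j$. Every other live trial has raw error at most $2^{-L}\gamma_j$, and the remaining trials have none. By \eqref{dim},
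\[E_j\le3D\cdot6^p2^{-j}+2^{-L}\le6^p(6k+13)2^{-k}.\]

Suppose instead that at least $2D$ live trials on level $j$ precede $T_i$. By Lemma \ref{code}, at most $2^{5L}$ vectors are feasible after $T_i$, so some decoding rule picks the true $c_j$. Its raw error is at most $3\gamma_i$ in trial $T_i$, at most $2^{-k}\gamma_i$ in later live trials, and zero otherwise. Since $i>k$, we get $E_i\le3^p2^{-i}+2^{-k}\le(3^p+1)2^{-k}$.
\end{proof}

To combine the rules, we use the exponentially weighted average forecaster \cite[Theorem 2.4, with learning rate $1$]{cl}. For a loss that is convex in the prediction and takes values in $[0,b]$, it has total loss at most $2(E+b\ln N)$, where $E$ is the total loss of the best of $N$ experts.

\begin{lem}\label{easy}
Some standard learner has $p$-error at most $82\cdot6^p$ on $\G_L$, even without a free trial.
\end{lem}

\begin{proof}
For $k\ge1$, any $k+1$ levels include two that differ by at least $k$. The function $(6k+13)2^{-k}$ is decreasing, so by Lemma \ref{pairs} the $(k+1)^{\text{st}}$ largest $E_j$ is at most $6^p(6k+13)2^{-k}$. This also holds for $k=0$. Summing over $k$ gives $\sum_jE_j\le38\cdot6^p$.

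Let an expert be a choice of one rule for each level. Each level has at most $1+L+L2^{5L}\le2^{7L}$ rules, so $N\le2^{7L^2}$. All values and predictions lie in $[-3\gamma_{L+1},3\gamma_{L+1}]$, so we can take $b=6^p2^{-L-1}$. Since $L^22^{-L}\le9/8$, we have $b\ln N\le3\cdot6^p$. The forecaster's $p$-error is at most $2(38+3)6^p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{price}(a)]
Extend the functions of each $\G_L$ by zero to the disjoint union of all the sets $X_L$, and let $\G=\bigcup_L\G_L$. A standard learner predicts $0$ until it sees a nonzero value. This costs at most $3^p$ and identifies $L$, after which it uses Lemma \ref{easy} on $X_L$ and predicts $0$ elsewhere. Hence $\opt_p(\G)\le83\cdot6^p$. The lower bound is trivial for $m<8$. For $m\ge8$, apply Lemma \ref{hard} with $L=\lfloor(\log_2m-1)/2\rfloor$.
\end{proof}

\section{A Family of Smooth Functions with Infinite Error}\label{lip}

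In this section $p=1$. A Lipschitz copy of $\G_L$ must have very small amplitude, so we add together many copies at different scales. We separate the scales enough that a standard learner can recover each summand from the sum. To control the slope, we follow the idea behind Long's lower bound for $\F_\infty$ \cite{long} and stop refining wherever the slope becomes large.

\begin{lem}\label{embed}
For every $L\ge1$ and every closed interval $I_0\subseteq[0,1]$ of length $\ell>0$, there is a family $\mathcal A_L\subseteq\F_\infty$, vanishing outside the interior of $I_0$, with $\optabs_1(\mathcal A_L)\ge L/4$. Some standard learner has $1$-error at most $493$ on $\mathcal A_L$, even without a free trial.
\end{lem}

\begin{proof}
Let $N=|X_L|$. Choose $n$ so large that $\theta=4N/(n\ell)$ satisfies $n\theta^2\le1/16$. Then choose an integer $d\ge L$ with $n2^{1-d}\le1/2$.

For $g\in\G_L$, obtain $\bar g\in\G_L$ by moving each offset to the midpoint given by its $d$-description. This changes no sign and no correct $\omega$. Hence
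\[|g|,|\bar g|\le1,\qquad|g-\bar g|\le2^{-d},\qquad\sum_{\xi\in X_L}|g(\xi)-\bar g(\xi)|\le L2^{-d}\le1.\]
All the functions $\bar g$ take values in one finite set. Let $\Delta$ be the least gap in this set. Given $\xi$, any number between $\bar g(\xi)$ and $g(\xi)$ determines $\bar g(\xi)$, since it has the same sign and corresponds to the same $d$-description.

\emph{The family.} Let $\varphi(u)=\max(1-|u|,0)$ and $\psi(u)=\varphi(2^du)\le\varphi(u)$. Divide an interval $I$ into $N$ equal cells indexed by $\xi\in X_L$, and give each cell an affine coordinate $u\in[-1,1]$. Put $a_I=\theta|I|/(4N)$. The \emph{copy of $g$ on $I$} vanishes outside $I$, and on cell $\xi$ it equals
\[a_I\bigl(\varphi(u)\bar g(\xi)+\psi(u)(g(\xi)-\bar g(\xi))\bigr).\]
It is bounded by $a_I$, is $\theta$-Lipschitz, and takes the value $a_Ig(\xi)$ at the center of the cell.

The copy is linear on the two parts of each cell where $2^{-d}\le|u|\le1-2^{-d}$. Cut these parts into finitely many intervals shorter than $2^{-d}\Delta|I|/(2n)$, and call them the \emph{children} of $I$. Starting from $I_0$, form $n$ generations of intervals. Each generation has total length between $\ell/2$ and $\ell$, so $\sum_Ia_I\le n\theta\ell/(4N)=1$. Let $\mathcal A_L$ consist of those functions in $\F_\infty$ that are sums of one copy on each interval $I$, of arbitrary functions $g_I\in\G_L$.

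\emph{The standard learner.} For each $I$, run a separate instance of the learner of Lemma \ref{easy}, with target $\bar g_I$. At an input $x$, the intervals $I$ that contain $x$ and have $\varphi(u)>0$ form a chain. Estimate the copy on each of them from the formula above. For $\bar g_I(\xi)$ use the instance's prediction. For $g_I(\xi)-\bar g_I(\xi)$ use the true value if it is known, and $0$ otherwise. Predict the sum of the estimates.

After seeing $f(x)$, process the chain from its largest interval down. At $I$, subtract the values of the copies already processed, and divide by $a_I\varphi(u)$. If $x$ is interior to a child $I'$ of $I$, then $\psi(u)=0$ and $\varphi(u)\ge2^{-d}$. The later copies total at most $na_{I'}<2^{-d}\Delta a_I/2$ in absolute value. The quotient therefore differs from $\bar g_I(\xi)$ by less than $\Delta/2$, which determines both $\bar g_I(\xi)$ and the value of the copy. Otherwise no later copy contributes, and the quotient lies between $\bar g_I(\xi)$ and $g_I(\xi)$. It determines $\bar g_I(\xi)$, and also $g_I(\xi)$ if $\psi(u)>0$.

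Thus every instance receives correct standard feedback, and each difference $g_I(\xi)-\bar g_I(\xi)$ is paid for at most once. By the triangle inequality, the total error is at most $\sum_Ia_I(82\cdot6+1)\le493$.

\emph{The adversary.} Take $x_0=0$ and visit the generations in order. On an interval $I$, the sum $b$ of the copies already chosen is linear. If its slope has absolute value at least $1/2$, \emph{skip} $I$ by taking $g_I=0$. Otherwise run the adversary of Lemma \ref{hard} at the centers of the cells. Treat $(\hat y-b(x))/a_I$ as the prediction, and multiply the reports by $a_I$. Later copies vanish at these centers, so the reports remain true. This forces error at least $La_I$.

The final sum $f$ has $|f'|\le1/2+\theta\le1$, so $f\in\mathcal A_L$. The derivative of the copy on $I$ has integral zero over $I$, where all earlier copies have constant slope. The derivatives of the copies are therefore orthogonal, and $\int|f'|^2\le n\theta^2\ell\le\ell/16$. On a skipped interval all descendants are skipped too, so $|f'|\ge1/2$ there. Hence the skipped intervals of any generation have total length at most $\ell/4$, and the others have total length at least $\ell/4$. The total error is at least $Ln\theta\ell/(16N)=L/4$.
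\end{proof}

\begin{proof}[Proof of Theorem \ref{subfamily}]
Apply Lemma \ref{embed} with $I_0=[2^{-L},2^{1-L}]$ for each $L\ge1$, and let $\mathcal A=\bigcup_L\mathcal A_L$. Then $\optabs_1(\mathcal A)\ge L/4$ for every $L$. A standard learner predicts $0$ until it sees a nonzero value, which costs at most $1$ and identifies $L$. It then pays at most $493$ more.
\end{proof}

\section{Online Learning of Linear Functions}\label{lin}

We prove Theorem \ref{linear} in two lemmas, which use the same operation. Let $k$ be a power of $2$, and take a \emph{block} of $k$ orthogonal vectors of norm $\gamma$. Adding them with the signs in the rows of a Hadamard matrix gives $k$ orthogonal vectors $v_1,\dots,v_k$ of norm $\gamma\sqrt k$. We call these the \emph{sums} of the block. If the signs of the original vectors in the target are still hidden, then any of $\pm v_1,\dots,\pm v_k$ is still possible. The adversary can thus charge repeatedly for the same part of the target's norm.

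In both proofs, $1=n_L<\dots<n_0$ are powers of $2$, and $\gamma_j=(2n_j)^{-1/2}$. We take $x_0=0$ and start with a set $U_0$ of $n_0$ orthogonal vectors of norm $\gamma_0$. In stage $j=1,\dots,L$, we divide $U_{j-1}$ into $n_j$ equal blocks, and \emph{keep} one sum from each block to form $U_j$. To \emph{query} a sum $v$ is to present the unit vector
\[x=(v/\gamma_j+b)/\sqrt2,\]
where $b$ is a new unit vector, orthogonal to $U_0$ and to all earlier vectors $b$. The target is $w=u+c$, where $u$ is the only vector in $U_L$ and $c$ is a combination of the vectors $b$.

For each $j$, the vector $u$ is a signed sum of $U_j$. So $\langle u,x\rangle=\pm\gamma_j/\sqrt2$ if the queried sum is kept, and $\langle u,x\rangle=0$ if it is not. Since $\|u\|^2=1/2$, we need only ensure that $\|c\|^2\le1/2$.

\begin{lem}\label{det}
If $m\ge(2L)^L$, then $\optabs_2(\mathcal H,m)\ge L/4$.
\end{lem}

\begin{proof}
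Let $k$ be a power of $2$ with $L<k\le2L$, and put $n_j=k^{L-j}$ and $\beta^2=1/(2k-2)$. Start with $c=0$. In each block of stage $j$, query $v_1,\dots,v_{k-1}$ in turn. If the prediction satisfies $|\hat y|\ge\beta\gamma_j$, report $|\hat y|$ and continue. Otherwise report $\gamma_j/\sqrt2$, add $\sqrt2\,\hat y\,b$ to $c$, keep the queried sum, and leave the block. If no queried sum is kept, keep $v_k$.

The true value is $0$ in a trial of the first kind and $\hat y\pm\gamma_j/\sqrt2$ in a trial of the second kind, so all reports are true. Each block costs at least $\min(1/2,(k-1)\beta^2)\gamma_j^2=\gamma_j^2/2$, so each stage costs at least $1/4$. Finally, $\|c\|^2\le\sum_j2n_j\beta^2\gamma_j^2=L\beta^2\le1/2$, and the number of trials is at most $(k-1)\sum_{j=1}^Ln_j<k^L$.
\end{proof}

The largest $L$ with $(2L)^L\le m$ is $(1-o(1))\ln m/\ln\ln m$. This proves the first part of Theorem \ref{linear}. The second part follows from the next lemma.

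\begin{lem}\label{rand}
For $L\ge4$, there is a distribution over targets in $\mathcal H$ and input sequences of length $2^{2^{O(L)}}$ on which every learner with absolute error feedback, possibly randomized, has expected $2$-error at least $L/128$.
\end{lem}

\begin{proof}
Put $\theta=L^{-1/2}$ and $\beta_j=\theta/(8Ln_j)$. Define $n_{j-1}=k_jn_j$, where $k_j$ is the least power of $2$ that is at least $8Ln_j(1+4Ln_j/\beta_j^2)$. Then $n_{j-1}=O((Ln_j)^5)$, so $n_0\le2^{2^{O(L)}}$.

In each block, query all the sums in order and keep one chosen uniformly and independently. This takes at most $2n_0$ trials in all. Call the trial of the kept sum a \emph{hit}, and let $s=\pm1$ be the sign with which that sum occurs in $u$. For each hit, add $s\nu\gamma_jb$ to $c$, where $\nu$ is independent and uniform on $[-\theta,\theta]$. Then $\|c\|^2\le L\theta^2/2=1/2$.

By averaging, we may assume that the learner is deterministic. In stage $j$, measure predictions and reports in units of $\gamma_j/\sqrt2$, so that a report $r$ costs $r^2/(4n_j)$. A prediction $z$ receives the report $|1+\nu-sz|$ at a hit and $|z|$ elsewhere. Call the trial \emph{bold} if $|z|>\beta_j$.

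Compare the real run with a fictitious run in which the report at each hit is $1+\nu$. Condition on all the kept sums, which fixes the inputs and the signs $s$. Suppose that the runs agree up to a hit that is not bold. The two reports are then uniform on intervals of length $2\theta$ that differ by a shift of at most $\beta_j$. So we can couple the runs to agree through the prediction at the first bold hit, or throughout if there is none, except with probability $\sum_jn_j\beta_j/(2\theta)=1/16$.

In the fictitious run, the position of a hit is independent of everything before its block. Up to and including the hit, the learner predicts as it would if all values in the block were zero. Each bold trial before the hit costs more than $\beta_j^2/(4n_j)$. Suppose that the hit is bold and that the earlier trials of its block cost less than $L$. Then the hit is among the first $1+4Ln_j/\beta_j^2$ bold trials of this all-zero run, which has probability at most $1/(8Ln_j)$. Summing over all blocks gives $1/8$.

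Thus, with probability more than $1/2$, the real run either has error at least $L$ or has no bold hit. In the second case every hit has a report of at least $1-\theta-\beta_j\ge1/4$, and the error is at least $\sum_jn_j/(64n_j)=L/64$.
\end{proof}

\section{Discussion}\label{disc}

We have determined the worst-case price of absolute error feedback up to a factor depending only on $p$, and characterized when $\optabs_p(\F_q)$ is finite.

The exact values $\opt_p(\F_q)=1$ from \cite{kl,gz} do not carry over, since $\optabs_p(\F_q)\ge4/3$ for all $p,q\ge1$. To see this, reveal $f(0)=0$ and query $1$. By symmetry, suppose that the prediction is $b\ge0$. The target $-x$ costs $(1+b)^p\ge1+pb$. If $b<1$, the report $1-b$ is consistent with both $x$ and $(2b-1)x$, and repeating the query forces a total of at least $2(1-b)^p\ge2-2pb$. One of these bounds is at least $4/3$. It would be interesting to find $\optabs_2(\F_2)$ exactly.

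For linear functions, our bounds leave $\optabs_2(\mathcal H,m)$ between $\Omega(\log m/\log\log m)$ and $O(\log m)$. For randomized learners facing a target and inputs fixed in advance, the gap is wider, from $\Omega(\log\log m)$ to $O(\log m)$. The adversaries of Sections \ref{lower} and \ref{lip} react to the learner's predictions, so they give no bound in that setting.

Finally, the family in Theorem \ref{subfamily} is not convex. We do not know whether a convex subfamily of $\F_\infty$ can have finite error in the standard model and infinite error with absolute error feedback.

\end{document}
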